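# Efficient Estimation in a Generalization of Bivariate Probit Models without Smoothness Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the bivariate threshold crossing model with a dummy endogenous regressor, a parametric copula and unknown marginal distributions. Han and Lee (2019) derive root-$n$ normality of a sieve maximum likelihood estimator from an excluded instrument, smooth error densities and several high-level conditions. We construct a one-step sieve estimator that is root-$n$ normal and semiparametrically efficient under primitive conditions alone. The densities of the errors and covariates may be discontinuous, and the fitted probabilities may approach zero at any rate. Nonsingularity of the information is proved rather than assumed. The instrument can be replaced by an unbounded covariate whose normalized coefficients differ across the two equations. The result covers the structural parameters and the average treatment effect (ATE) over any bounded set of covariates. For the ATE at a single covariate value, we show that root-$n$ estimation is impossible. We give an asymptotically normal estimator whose rate matches a minimax lower bound.

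## 1 Introduction

This paper concerns estimation and inference in the triangular model

$$
Y=\mathbf 1[X_1+\bar X'\beta+\delta D\ge\varepsilon],\qquad D=\mathbf 1[X_1+R'\alpha\ge\nu].\tag{1.1}
$$

Here $X=(X_1,\bar X')'$ enters both equations, and $R=(\bar X',Z')'$ also contains the excluded instruments $Z$, if there are any. The unit coefficients on $X_1$ and the absence of intercepts are normalizations. The errors have joint distribution $C(F(\cdot),G(\cdot);\rho)$. The copula family $C$ is known and the marginals $F$ and $G$ are not. A Gaussian copula with normal marginals gives the bivariate probit model.

Han and Vytlacil (2017, hereafter HV17) identify this model using an instrument and a stochastic ordering of the copulas. Han and Lee (2019, hereafter HL19) develop its estimation theory, following Chen, Fan and Tsyrennikov (2006). Their main result, Proposition 4.1, gives root-$n$ normality for smooth functionals of the sieve maximum likelihood (ML) estimator. They apply it to $\psi=(\alpha',\beta',\delta,\rho)'$ and to the conditional ATE.

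That result requires Hölder densities of order $p$. At the rate they derive, their second-order condition needs $p>1$. The tails must match those of a chosen reference density, and the reciprocals of the fitted probabilities must have second moments. They also assume a nonsingular information matrix, an approximation rate for a Riesz representer, stochastic equicontinuity, and an equivalence between the Kullback–Leibler (KL) divergence and the squared $L^2$ distance of the densities.

We make three contributions.

First, we obtain root-$n$ normality and efficiency with none of these conditions (Theorem 4.2). Apart from strict monotonicity, each marginal need only have a density satisfying $f^2\le KF(1-F)$. No density has to be continuous. The tuning constants do not depend on the unknown distributions.

Second, we weaken the exclusion restriction. One condition gives both global identification and positive information (Theorem 2.1). It holds with an instrument, including a binary one. It also holds with no instrument if a suitable common covariate is unbounded.

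Third, we correct and complete the theory of the conditional ATE. It is not a smooth functional, so the hypotheses of Theorem 4.5 in HL19 cannot be met when $\delta\neq0$. In their smoothness class, no estimator is uniformly faster than $n^{-(p+1)/(2p+3)}$. Our estimator attains this rate and yields valid confidence intervals (Theorems 4.5 and 4.6).

Some of our conditions have no counterpart in HL19. We bound the conditional density of $X_1$ from above, and locally from below. We impose a standard bound on the second derivatives of the copula, which we verify for the four families they use. Our functionals depend on the marginals through a bounded interval. Finally, our estimator is a scoring step on a very fine sieve, and we make no claim about the full sieve ML estimator.

Several ideas come from earlier work. The use of the monotone ratio $C_\rho/C_1$ is due to HV17. Discretizing a preliminary estimator is Le Cam's device, and the small pilot sample follows Bickel (1982). Hirshberg and Wager (2018, 2021) show that balancing on the observed covariates removes the need for a smooth Riesz representer. Bruns-Smith et al. (2023) relate such balancing to ridge regression. In (1.1) the unknown functions enter nonlinearly and are evaluated at estimated indices, so those results do not apply directly.

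For a single binary equation, efficient or nearly efficient estimators under differentiability conditions are given by Klein and Spady (1993) and Groeneboom and Hendrickx (2018). Chen and Liao (2014) give high-level conditions for sieve inference on irregular functionals. Identification without instruments is studied by Escanciano, Jacho-Chávez and Lewbel (2016) for two-step models, by Khan, Maurel and Zhang (2023) under a factor structure, and by Dolgikh and Potanin (2026) for Gaussian sequential probit models.

Section 2 treats identification, Section 3 defines the estimator, Section 4 gives the asymptotic theory, and Section 5 concludes. Proofs are in the appendix.

## 2 Identification and Nonsingularity of the Information

### 2.1 Assumptions

Let $S=(X_1,R)$, $T_\psi=X_1+\bar X'\beta$, $V_\psi=X_1+R'\alpha$ and $B_L=\{|X_1|\le L,\ |R|\le L\}$. The true parameter is $\theta_0=(\psi_0,F_0,G_0)$, and $T_0,V_0$ are the true indices. We write $\|\cdot\|$ for the $L^2(P)$ norm and $\|\cdot\|_I$ for the $L^2$ norm on an interval $I$. The letter $K$ denotes constants that may depend on the true distribution. Square roots and ratios of vectors are componentwise.

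**Assumption 1.** The data are a random sample from (1.1), with $S$ independent of $(\varepsilon,\nu)$. The vector $\psi_0$ is interior to a known compact set $\Psi\subset\mathbb R^{d-1}\times\Omega$, where $\Omega$ is an open interval.

**Assumption 2.** $\mathrm{Var}(R)$ is finite and nonsingular. Given $R$, the variable $X_1$ has a density that is bounded, and is bounded away from zero on each $B_L$.

**Assumption 3.** $C(r,s;\rho)$ is twice continuously differentiable on $(0,1)^2\times\Omega$. Moreover:

(i) $C_{12}>0$, $C_\rho>0$, and $C_\rho/C_1$ is strictly decreasing in $s$;

(ii) $|C_\rho|+|C_{\rho\rho}|+r(1-r)|C_{11}|+s(1-s)|C_{22}|$ is bounded when $\rho$ ranges over a compact subset of $\Omega$.

Subscripts on $C$ denote partial derivatives. Part (i) is a differential form of the ordering in HV17. The bounds on $C_{11}$ and $C_{22}$ are those of Omelka, Gijbels and Veraverbeke (2009) and Segers (2012). Appendix A.4 verifies Assumption 3 for the Gaussian, Frank, Clayton and Gumbel families.

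**Assumption 4.** $F_0$ and $G_0$ are strictly increasing and absolutely continuous. Their densities satisfy $f_0^2\le KF_0(1-F_0)$ and $g_0^2\le KG_0(1-G_0)$.

The conditions of HL19, with a normal, logistic or Student reference distribution, imply Assumption 4.

**Assumption 5.** Let $\Delta=V_0-T_0$. There is no vector $\zeta$, zero included, such that $\bar X'\zeta$ is bounded and $\Delta$ is a function of $\bar X'\zeta$, almost surely.

Either of the following is sufficient.

(a) The contribution of $Z$ to $R'\alpha_0$ is not a function of $\bar X$.

(b) Some component $X_j$ of $\bar X$ has $\alpha_{0j}\ne\beta_{0j}$ and has unbounded support given the other components of $R$.

In case (b), boundedness of $\bar X'\zeta$ forces $\zeta_j=0$, while $\Delta$ varies with $X_j$. This case needs no instrument. It does not conflict with the identification failures in HL19, which involve a single covariate.

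### 2.2 Identification Results

Let $\Theta=\Psi\times\mathcal M\times\mathcal M$, where $\mathcal M$ consists of all nondecreasing functions from $\mathbb R$ to $[0,1]$. Let $U$ be the vector of indicators of $(Y,D)=(1,1),(0,1),(1,0),(0,0)$. Its conditional mean under $\theta$ is $p_\theta=\pi(m_\theta)$, where

$$
m_\theta=\big(F(T_\psi),\,F(T_\psi+\delta),\,G(V_\psi),\,\rho\big)',
$$

$$
\pi(r_0,r_1,s,\rho)=\big(C(r_1,s;\rho),\ s-C(r_1,s;\rho),\ r_0-C(r_0,s;\rho),\ 1-s-r_0+C(r_0,s;\rho)\big)'.
$$

Write $m_0$ and $p_0$ for the true values, and put $J(m)=\mathrm{diag}(\pi(m))^{-1/2}\,\partial\pi(m)/\partial m'$.

A *direction* is a triple $v=(a,u,w)$, where $a=(a_\alpha',a_\beta',a_\delta,a_\rho)'\in\mathbb R^d$ and $u,w$ are locally square integrable. Define

$$
M_{\psi,f,g}v=\begin{pmatrix}u(T_\psi)+f(T_\psi)\bar X'a_\beta\\ u(T_\psi+\delta)+f(T_\psi+\delta)(\bar X'a_\beta+a_\delta)\\ w(V_\psi)+g(V_\psi)R'a_\alpha\\ a_\rho\end{pmatrix},\qquad Av=J(m_0)M_{\psi_0,f_0,g_0}v .
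$$

With $e_0=(U-p_0)/\sqrt{p_0}$, the score in direction $v$ is $(Av)'e_0$. Its variance is $\|Av\|^2$. The efficient information $\mathcal I_*$ is defined by

$$
a'\mathcal I_*a=\inf_{u,w}\|A(a,u,w)\|^2 .
$$

Let $\mathbb V=\{v:\|Av\|<\infty\}$. Let $\mathbb V_0$ consist of the directions with $u=\phi_1\circ F_0$ and $w=\phi_2\circ G_0$, where $\phi_1,\phi_2$ are smooth and compactly supported in $(0,1)$.

**Theorem 2.1.** *Suppose Assumptions 1–5 hold.*

*(i) If $\theta\in\Theta$ and $p_\theta=p_0$ almost surely, then $\theta=\theta_0$.*

*(ii) For each bounded interval $I$ there is $K_I$ such that $|a|+\|u\|_I+\|w\|_I\le K_I\|Av\|$ for all $v$. The matrix $\mathcal I_*$ is finite and positive definite.*

*(iii) $\mathbb V$ is a Hilbert space under the norm $\|Av\|$, and $\mathbb V_0$ is dense in it.*

Assumption 5 cannot simply be deleted. The remark in Appendix A.2 gives a bivariate probit model in which it fails and $\mathcal I_*$ is singular.

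## 3 One-Step Sieve Estimation

The first $n_0=\lfloor n/\log n\rfloor$ observations form the pilot sample. Let $P_n$ denote the average over the remaining observations. Set

$$
b=1/\lceil n^{11/20}\rceil,\qquad \lambda=n^{-2/5},\qquad \eta=n^{-1/9},\qquad k=\lceil n^{1/3}\rceil .
$$

**Step 1: pilot estimator.** Let $\Psi_n=\Psi\cap n^{-1/2}\mathbb Z^d$. Let $\mathcal M_n$ consist of the functions $t\mapsto k^{-1}\sum_{j\le k}\mathbf 1[t\ge t_j]$ with $t_j\in b\mathbb Z\cap[-n,n]$. Choose $\check\theta=(\check\psi,\check F,\check G)\in\Psi_n\times\mathcal M_n^2$ to minimize

$$
\sum_{i\le n_0}\mathbf 1[S_i\in B_{\log n}]\,|U_i-p_\theta(S_i)|^2 .
$$

Put $\check f(t)=\{\check F(t+\eta)-\check F(t)\}/\eta$, and define $\check g$ in the same way.

**Step 2: trimming.** Fix an integer $N\ge3+2\sup_\Psi|\psi|$. Let $\epsilon_n\downarrow0$ so slowly that the following holds for large $n$. Whenever $r_0,r_1,s\in[\epsilon_n,1-\epsilon_n]$ and $\rho$ is allowed by $\Psi$, the entries of $\pi$ and the values of $C_1$ and $1-C_1$ are at least $1/\log n$, and $C_{12}\le\log n$. This choice depends only on $C$ and $\Psi$. It implies $\epsilon_n\ge1/\log n$.

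Let $\hat L$ be the largest positive integer $L\le(\log n)/(3N)$ such that:

(T1) $\check F$ and $\check G$ take values in $[2\epsilon_n,1-2\epsilon_n]$ on $[-4NL,4NL]$;

(T2) for every interval $I\subset[-2NL,2NL]$ of length $n^{-1/3}$, the events $\{T_{\check\psi}\in I,|R|\le L\}$ and $\{V_{\check\psi}\in I,|R|\le L\}$ have pilot-sample frequency at least $n^{-1/3}/\log n$.

If there is no such $L$, define the estimators arbitrarily. Put $I_n=[-N\hat L,N\hat L)$.

**Step 3: scoring.** Let $\mathbb V_n$ be the space of directions whose components $u,w$ vanish outside $I_n$ and are constant on the cells $[jb,(j+1)b)$. Put $|v|_2^2=|a|^2+\int u^2+\int w^2$. Let $\mathcal G_n=\{\psi\in\Psi_n:|\psi-\check\psi|\le n^{-1/4}\}$. For $\psi\in\mathcal G_n$, write $\theta_\psi=(\psi,\check F,\check G)$ and $\check p_\psi=p_{\theta_\psi}$. On $B_{\hat L}$ define

$$
\hat A_\psi v=J(m_{\theta_\psi})M_{\psi,\check f,\check g}v,\qquad e_\psi=(U-\check p_\psi)/\sqrt{\check p_\psi},
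$$

and set both to zero elsewhere. Compute the ridge regression

$$
\hat v_\psi=(\hat a_\psi,\hat u_\psi,\hat w_\psi)=\arg\min_{v\in\mathbb V_n}\ P_n|e_\psi-\hat A_\psi v|^2+\lambda|v|_2^2 .
$$

This is one penalized Fisher scoring step from $\theta_\psi$.

**Step 4: final estimator.** Let $\tilde\psi$ minimize $|\hat a_\psi|$ over $\mathcal G_n$. Write $\tilde\theta=\theta_{\tilde\psi}$ and $\hat v=(\hat a,\hat u,\hat w)=\hat v_{\tilde\psi}$. The estimators are

$$
\hat\psi=\tilde\psi+\hat a,\qquad \hat F=\check F+\hat u .
$$

The cells have width $o(n^{-1/2})$, so the approximation error is negligible for any Lipschitz marginal. The price is that $\hat F$ is noisy. We use it only through averages.

For standard errors, let $\hat Q_\psi(v,\bar v)$ be the inner product on $\mathbb V_n$ with

$$
\hat Q_\psi(v,v)=\hat Q_\psi(v)=P_n|\hat A_\psi v|^2+\lambda|v|_2^2 .
$$

The *representer* of a linear functional $\ell$ is the $z\in\mathbb V_n$ with $\hat Q_\psi(z,\cdot)=\ell$. Taking $\psi=\tilde\psi$, we set $\hat\sigma^2(\ell)=P_n|\hat A_{\tilde\psi}z|^2$.

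## 4 Asymptotic Theory

Assumptions 1–5 are maintained throughout this section. We write $x_n\lessapprox y_n$ if $x_n\le y_n(\log n)^K$ for some $K$ and all large $n$.

### 4.1 Consistency and Convergence Rates

**Theorem 4.1.** *(i) $\hat L\to\infty$ in probability. With probability tending to one,*

$$
|\check\psi-\psi_0|+\|\check F-F_0\|_{I_n}+\|\check G-G_0\|_{I_n}\lessapprox n^{-1/3},\qquad \sup_{I_n}\big(|\check F-F_0|+|\check G-G_0|\big)\lessapprox n^{-2/9}.
$$

*(ii) $\tilde\psi-\psi_0=O_p(n^{-1/2})$.*

### 4.2 Asymptotic Normality of Smooth Functionals

**Definition 4.1.** A known functional $\Gamma:\Theta\to\mathbb R$ is *smooth* if the following hold.

(i) The map $\psi\mapsto\Gamma(\psi,F_0,G_0)$ is differentiable at $\psi_0$, with gradient $c$.

(ii) There are a bounded interval $I$, a number $\kappa>3/2$, and known functions $\omega_{1\theta},\omega_{2\theta}\in L^2(I)$ with this property. Put $d_\theta=\|F-F_0\|_I+\|G-G_0\|_I$. As $|\psi-\psi_0|+d_\theta\to0$, we have $\omega_{j\theta}\to\omega_{j\theta_0}$ in $L^2(I)$ and

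$$
\Gamma(\theta)-\Gamma(\psi,F_0,G_0)=\int_I\omega_{1\theta}(F-F_0)+\int_I\omega_{2\theta}(G-G_0)+O(d_\theta^{\kappa}).
$$

By Theorem 2.1, the derivative $\ell(v)=c'a+\int_I\omega_{1\theta_0}u+\int_I\omega_{2\theta_0}w$ is bounded on $\mathbb V$. Hence $\ell(v)=E[(Av^*)'Av]$ for a unique $v^*\in\mathbb V$. We assume nothing about the smoothness of $v^*$.

Let $\iota_j$ be the $j$th unit vector, and define

$$
\hat c_j=\{\Gamma(\check\psi+\eta\iota_j,\check F,\check G)-\Gamma(\check\theta)\}/\eta,\qquad \hat\ell(v)=\hat c'a+\int_I\omega_{1\tilde\theta}u+\int_I\omega_{2\tilde\theta}w .
$$

The estimator is $\hat\Gamma=\Gamma(\tilde\theta)+\hat\ell(\hat v)$. The next theorem is our main result.

**Theorem 4.2.** *For every smooth functional $\Gamma$,*

$$
\sqrt n\{\hat\Gamma-\Gamma(\theta_0)\}=\frac1{\sqrt n}\sum_{i=1}^n(Av^*)(S_i)'e_{0i}+o_p(1)\ \xrightarrow{d}\ \mathcal N(0,\|Av^*\|^2),
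$$

*and $\hat\sigma^2(\hat\ell)\xrightarrow{p}\|Av^*\|^2$. The estimator is regular along the submodels $\theta_0+tv$, $v\in\mathbb V_0$. No estimator that is regular along these submodels has a smaller asymptotic variance.*

#### 4.2.1 Example 1: The Structural Parameters

For $\Gamma(\theta)=c'\psi$, we have $\hat\Gamma=c'\hat\psi$ and $\|Av^*\|^2=\sup_v(c'a)^2/\|Av\|^2=c'\mathcal I_*^{-1}c$. The Cramér–Wold device gives the following.

**Theorem 4.3.** *$\sqrt n(\hat\psi-\psi_0)\xrightarrow{d}\mathcal N(0,\mathcal I_*^{-1})$, and $\hat\psi$ is semiparametrically efficient.*

#### 4.2.2 Example 2: The ATE over a Bounded Set

Write $ATE(\theta;x)=F(x_1+\bar x'\beta+\delta)-F(x_1+\bar x'\beta)$. Let $\mathcal X$ be a bounded set with $P(X\in\mathcal X)>0$. Put

$$
\Gamma(\theta)=E[ATE(\theta;X)\mid X\in\mathcal X],\qquad \tau=\Gamma(\theta_0).
$$

Let $\Gamma_n$ be the corresponding average under $P_n$. Compute $\hat c$ from $\Gamma_n$, and set $\hat\tau=\Gamma_n(\tilde\psi,\hat F)+\hat c'\hat a$.

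**Theorem 4.4.** *$\Gamma$ is smooth. The estimator $\hat\tau$ is root-$n$ asymptotically linear and efficient, with influence function*

$$
(Av^*)'e_0+\mathbf 1[X\in\mathcal X]\,\frac{ATE(\theta_0;X)-\tau}{P(X\in\mathcal X)} .
$$

### 4.3 The Conditional ATE

Fix $x$, put $t_0=x_1+\bar x'\beta_0$, and suppose $\delta_0\ne0$. Let $F_0$ be Hölder of order $\mu\ge1$ near $t_0$ and $t_0+\delta_0$. The case $\mu=1$ means Lipschitz continuity, which follows from Assumption 4. The class of HL19 has $\mu=p+1$.

Let $\mathcal K$ be a Lipschitz kernel supported on $[-1,1]$, with $\int\mathcal K=1$ and $\int t^j\mathcal K(t)dt=0$ for integers $1\le j<\mu$. Put $\mathcal K_h=h^{-1}\mathcal K(\cdot/h)$ and

$$
\omega_\psi(t)=\mathcal K_h(t-x_1-\bar x'\beta-\delta)-\mathcal K_h(t-x_1-\bar x'\beta).
$$

Define $\widehat{ATE}(x)=\int\omega_{\tilde\psi}\hat F$. Let $\hat\sigma_x^2=\hat\sigma^2(\ell)$ for the functional $\ell(v)=\int\omega_{\tilde\psi}u$.

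**Theorem 4.5.** *Let $h\to0$ and $h\sqrt n\to\infty$. Then $K^{-1}\le h\hat\sigma_x^2\le K$ with probability tending to one. If $nh^{2\mu+1}\to0$, then*

$$
\sqrt n\,\{\widehat{ATE}(x)-ATE(\theta_0;x)\}/\hat\sigma_x\xrightarrow{d}\mathcal N(0,1).
$$

*If $h\asymp n^{-1/(2\mu+1)}$, then $\widehat{ATE}(x)-ATE(\theta_0;x)=O_p(n^{-\mu/(2\mu+1)})$.*

No additional smoothness of $G_0$ or of the covariate density is needed.

For the lower bound, fix a smooth function $\varphi$ supported on $[-1,1]$ with $\varphi(0)=1$. Put

$$
F_h=F_0+c_0h^\mu\varphi\big((\cdot-t_0)/h\big).
$$

The Hölder norm of order $\mu$ of $F_h-F_0$ is $O(c_0)$, uniformly in $h\le1$.

**Theorem 4.6.** *Suppose also that $f_0$ is bounded away from zero near $t_0$. Let $\theta_n=(\psi_0,F_h,G_0)$ with $h=n^{-1/(2\mu+1)}$. For every sufficiently small $c_0>0$, the parameter $\theta_n$ satisfies Assumptions 1–5 for large $n$, and*

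$$
\liminf_{n}\ \inf_{\hat T}\ \max_{\theta\in\{\theta_0,\theta_n\}}P_\theta\Big(|\hat T-ATE(\theta;x)|\ge\tfrac{c_0}2\,n^{-\mu/(2\mu+1)}\Big)\ge\frac14 ,
$$

*where the infimum is over all estimators.*

Suppose the truth is interior to the Hölder ball of HL19 and their reference distribution is smooth. With $\mu=p+1$ and small $c_0$, the perturbation stays in that ball. It then has two implications for their conditions.

First, it changes $ATE(\cdot\,;x)$ by $c_0h^\mu$, while its Fisher norm is $O(h^{\mu+1/2})$. The derivative of the conditional ATE is therefore unbounded, contrary to the hypothesis of their Theorem 4.5.

Second, the squared $L^2$ distance between the densities is of exact order $h^{2\mu-1}$. Under their second-moment condition on the reciprocal probabilities, the $\chi^2$ bound and the Cauchy–Schwarz inequality show that the KL divergence is $O(h^{2\mu+1/2})$. The norm equivalence assumed in their Theorem 4.2 and Proposition 4.1 thus fails in every neighborhood of the truth. It also fails on any sieve that becomes dense in the ball. Our proofs do not use it.

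## 5 Conclusions

In the copula generalization of the bivariate probit model, efficient root-$n$ estimation requires neither smooth densities nor, given a suitable unbounded covariate, an excluded instrument. The structural parameters and the ATE over a bounded set can be estimated at this rate. The conditional ATE has a one-dimensional nonparametric rate, and the same fit provides inference for it.

Our limit theorems hold at each fixed distribution, and we do not establish uniformity over a class. We also do not treat the ATE over an unbounded population, or the computation and finite-sample behavior of the estimator.

## Appendix A: Proofs of Results in Section 2

By Assumption 2, the law of $S$ and the measure $dx_1\otimes P_R$ are comparable on each $B_L$. The latter measure is invariant under shifts of $x_1$ by functions of $R$. We may therefore replace $X_1$ by any of the indices in almost-everywhere statements.

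We also use *continuity of translation*. If a function is square integrable on every $B_L$, shifting $x_1$ by $o(1+|R|)$ changes it by $o(1)$ in $L^2(B_L)$.

**Lemma A.1.** *For $\rho$ in a compact subset of $\Omega$, the columns of $J$ satisfy*

$$
|J_1|^2\le\frac K{r_0(1-r_0)},\quad |J_2|^2\le\frac K{r_1(1-r_1)},\quad |J_3|^2\le\frac K{s(1-s)},\quad |J_4|\le K .
$$

*Also $J_1'J_2=0$ and $\sqrt\pi{}'J=0$. The columns $J_1,J_2,J_3$ are linearly independent, and $|Jx|^2\ge x_3^2/\{s(1-s)\}$ for all $x\in\mathbb R^4$.*

*Proof.* A nonnegative function $\phi$ on $\mathbb R$ with a $K$-Lipschitz derivative satisfies $\phi'^2\le2K\phi$. This is Glaeser's inequality, obtained by minimizing the quadratic Taylor bound.

Apply it to $\phi(y)=\pi_j(r_0,r_1,\sin^2y,\rho)$. Since $|\partial_s\pi_j|\le1$, the derivative $\phi'=\sin(2y)\partial_s\pi_j$ is continuous on $\mathbb R$. The second derivative $4s(1-s)\partial_s^2\pi_j+2\cos(2y)\partial_s\pi_j$ is bounded by Assumption 3. This bounds $J_3$, and the same argument bounds $J_1$ and $J_2$. For $J_4$, use the Taylor bound in $\rho$ on a slightly larger compact interval, where $C_\rho$ and $C_{\rho\rho}$ are bounded.

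The columns $J_1$ and $J_2$ involve different cells. They are nonzero because $C_{12}>0$ gives $0<C_1<1$. Next, $\pi_1+\pi_2=s$ and $\pi_3+\pi_4=1-s$. These identities give $\sqrt\pi{}'J=0$. By the Cauchy–Schwarz inequality they also give $|Jx|^2\ge x_3^2/s+x_3^2/(1-s)$. Linear independence follows. ∎

Thus $\sqrt\pi$ is Lipschitz in $(\arcsin\sqrt{r_0},\arcsin\sqrt{r_1},\arcsin\sqrt s,\rho)$. Assumption 4 says that $\arcsin\sqrt{F_0}$ and $\arcsin\sqrt{G_0}$ are Lipschitz. Hence

$$
\big|\sqrt{p_{(\psi,F_0,G_0)}}-\sqrt{p_0}\big|\le K(1+|R|)|\psi-\psi_0|,\qquad |A(a,0,0)|\le K(1+|R|)|a|.\tag{A.1}
$$

### A.1 Proof of Theorem 2.1(i)

The equation for $D$ gives $G(t)=G_0(t+R'(\alpha_0-\alpha))$ for almost every $(t,R)$. Since $G_0$ is strictly increasing, $R'(\alpha_0-\alpha)$ is constant. So $\alpha=\alpha_0$ and $G=G_0$.

Put $\xi=\bar X'(\beta-\beta_0)$. The cells $(1,1)$ and $(1,0)$ give, for almost every $(t,R)$,

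$$
C\big(F(t+\xi+\delta-\delta_0),s_1;\rho\big)=C(F_0(t),s_1;\rho_0),\tag{A.2}
$$

$$
F(t+\xi)-C\big(F(t+\xi),s_0;\rho\big)=F_0(t)-C(F_0(t),s_0;\rho_0),
$$

where $s_1=G_0(t-\delta_0+\Delta)$ and $s_0=G_0(t+\Delta)$.

Suppose $\rho>\rho_0$, and fix a $t$ for which both equations hold almost surely. Since $C_\rho>0$ and $0<C_1<1$,

$$
F(t+\xi+\delta-\delta_0)<F_0(t)<F(t+\xi)\quad\text{almost surely}.
$$

If $\xi^\dagger$ is an independent copy of $\xi$, monotonicity of $F$ gives $\xi-\xi^\dagger<\delta_0-\delta$ almost surely. So $\xi$ is bounded.

Let $\Lambda(s,\varrho)\in(0,1)$ be the unique solution of $C(\Lambda,s;\varrho)=C(F_0(t),s;\rho_0)$. Then $\partial_\varrho\Lambda=-(C_\rho/C_1)(\Lambda,s;\varrho)$. For $s<\bar s$, the difference $\Lambda(\bar s,\varrho)-\Lambda(s,\varrho)$ has a strictly positive $\varrho$-derivative at each of its zeros, by Assumption 3(i). Its only zero is therefore $\varrho=\rho_0$.

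It follows that $\Lambda(\cdot,\rho)$ is strictly monotone. By (A.2), $s_1$ is a function of $\xi$, and hence so is $\Delta$. This contradicts Assumption 5. The case $\rho<\rho_0$ is the same with the inequalities reversed.

Thus $\rho=\rho_0$, and $F(t+\xi)=F_0(t)=F(t+\xi+\delta-\delta_0)$ almost everywhere. As in the first paragraph, $\beta=\beta_0$ and $F=F_0$. Then $\delta=\delta_0$. ∎

### A.2 Proof of Theorem 2.1(ii) and (iii)

We first show that $Av=0$ implies $v=0$. By Lemma A.1, $w(t)+g_0(t)R'a_\alpha=0$ almost everywhere. Choosing $t$ with $g_0(t)>0$ gives $a_\alpha=0$, and then $w=0$. The cells $(1,1)$ and $(1,0)$ now give

$$
u(t)+f_0(t)(\bar X'a_\beta+a_\delta)=-a_\rho\,\frac{C_\rho}{C_1}(F_0(t),s_1;\rho_0),\tag{A.3}
$$

$$
u(t)+f_0(t)\bar X'a_\beta=a_\rho\,\frac{C_\rho}{1-C_1}(F_0(t),s_0;\rho_0).\tag{A.4}
$$

Suppose $a_\rho\neq0$, and fix a $t$ for which both equations hold almost surely. The right sides have strictly opposite signs. So $f_0(t)>0$, and $\bar X'a_\beta+u(t)/f_0(t)$ lies between $0$ and $-a_\delta$. Thus $\bar X'a_\beta$ is bounded. By (A.3) and Assumption 3(i), $\Delta$ is a function of $\bar X'a_\beta$, which contradicts Assumption 5.

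Hence $a_\rho=0$. Then (A.4) gives $a_\beta=0$ and $u=0$, and (A.3) gives $a_\delta=0$.

*Remark.* Let $R$ be empty, and let the errors be jointly normal with $\rho_0\,\mathrm{sd}(\nu)=\mathrm{sd}(\varepsilon)$. Then $C_1$ does not depend on $t$ in either (A.3) or (A.4), and both right sides are constant multiples of $f_0(t)$. The equations have a solution with $a_\rho=1$, so $\mathcal I_*$ is singular.

The next lemma turns injectivity into bounds that survive perturbation of the indices.

**Lemma A.2.** *Let $\psi_n\to\psi_0$. Let $f_n\to f_0$ and $g_n\to g_0$ in $L^2$ on bounded intervals. Let $J^{(n)}\to J(m_0)$ uniformly on each $B_L$, and put $A_n=J^{(n)}M_{\psi_n,f_n,g_n}$. Suppose that $\limsup_n\|\mathbf 1_{B_L}A_nv_n\|<\infty$ for every $L$. Then*

$$
\limsup_n\,(|a_n|+\|u_n\|_I+\|w_n\|_I)<\infty\quad\text{for every bounded }I .
$$

*Along a subsequence, $v_n$ converges weakly on bounded intervals to some $v$, and $A_nv_n\to Av$ weakly in each $L^2(B_L)$.*

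*Proof.* By continuity of translation, $M_{\psi_n,f_n,g_n}(a,0,0)\to M_{\psi_0,f_0,g_0}(a,0,0)$ in each $L^2(B_L)$. On $B_L$, the least singular value of the first three columns of $J^{(n)}$ is eventually bounded away from zero. Taking $L$ large relative to $I$ and using Assumption 2, we obtain, for large $n$,

$$
\|u_n\|_I+\|w_n\|_I\le K_I(1+|a_n|).
$$

Suppose first that $a_n$ is bounded. A diagonal argument gives a weak subsequential limit $v$. For a square integrable $\phi$ supported in $B_L$,

$$
\iint u_n(x_1+\bar x'\beta_n)\phi(x_1,r)\,dx_1\,dP_R(r)=\int u_n(t)\Big\{\int\phi(t-\bar x'\beta_n,r)\,dP_R(r)\Big\}dt .
$$

The function in braces has bounded support and converges strongly in $L^2$. Hence $u_n(T_{\psi_n})\to u(T_0)$ weakly. The other two indices are treated in the same way, so $A_nv_n\to Av$ weakly.

If $|a_n|\to\infty$ along a subsequence, apply the previous paragraph to $v_n/|a_n|$. Its limit has $|a|=1$ and $Av=0$, which is impossible. ∎

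If the inequality in (ii) failed, rescaling would give a sequence contradicting Lemma A.2 with $A_n=A$. Thus $\mathcal I_*$ is positive definite, and it is finite by (A.1). The inequality also shows that a Cauchy sequence in $\mathbb V$ converges on each bounded interval. Since $A$ is continuous into each $L^2(B_L)$, the space $\mathbb V$ is complete.

For density, let $v\in\mathbb V$. By (A.1), $A(0,u,w)\in L^2(P)$. The lower bound in Lemma A.1 shows that $w(V_0)/\sqrt{G_0(V_0)(1-G_0(V_0))}\in L^2(P)$. The upper bound then gives $J_3w(V_0)\in L^2(P)$. Therefore $A(0,u,0)$ and $A(0,0,w)$ are separately square integrable.

Since $J_1'J_2=0$, their squared norms are integrals of $u^2$ and $w^2$ against weight functions. These weights are locally bounded by Lemma A.1 and Assumption 2. Continuous functions of compact support are dense in such weighted spaces. Because $F_0$ and $G_0$ are homeomorphisms onto $(0,1)$, the claim follows. ∎

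### A.3 A Stability Lemma

**Lemma A.3.** *(i) Let $\theta_n\in\Theta$, $L_n\to\infty$ and $\|\mathbf 1_{B_{L_n}}(p_{\theta_n}-p_0)\|\to0$. Then $\psi_n\to\psi_0$, and $F_n\to F_0$ and $G_n\to G_0$ uniformly.*

*(ii) There are $L$ and $K$ such that $|\psi-\psi_0|\le K\|\mathbf 1_{B_L}(p_\theta-p_0)\|$ for all $\theta\in\Theta$.*

*Proof.* (i) By Helly's theorem, every subsequence has a further subsequence with a limit $\theta\in\Theta$. The indices are continuously distributed, so $p_{\theta_n}\to p_\theta$ almost surely along it. Theorem 2.1(i) gives $\theta=\theta_0$. The convergence is uniform by Pólya's theorem.

(ii) Otherwise there are $\theta_n$ with $t_n=|\psi_n-\psi_0|>0$ and $\|\mathbf 1_{B_n}(p_{\theta_n}-p_0)\|\le t_n/n$. By (i) and the integral form of the mean value theorem,

$$
(p_{\theta_n}-p_0)/\sqrt{p_0}=J^{(n)}(m_{\theta_n}-m_0),
$$

where $J^{(n)}\to J(m_0)$ uniformly on each $B_L$. Absolute continuity of $F_0,G_0$ and continuity of translation give

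$$
m_{\theta_n}-m_0=M_{\psi_n,f_0,g_0}(\theta_n-\theta_0)+o(t_n)\quad\text{in each }L^2(B_L).
$$

Lemma A.2, applied to $v_n=(\theta_n-\theta_0)/t_n$, yields a direction with $|a|=1$ and $Av=0$. This is impossible. ∎

### A.4 Verification of Assumption 3

The four families are exchangeable and have positive smooth densities. It suffices to bound one of $C_{11}$ and $C_{22}$.

*Gaussian.* Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Put $y=\Phi^{-1}(r)$, $\varsigma=\sqrt{1-\rho^2}$ and $z=(\Phi^{-1}(s)-\rho y)/\varsigma$. Then

$$
C_1=\Phi(z),\qquad C_\rho=\phi(y)\phi(z)/\varsigma,\qquad C_{11}=-\rho\phi(z)/\{\varsigma\phi(y)\}.
$$

The ratio $\phi/\Phi$ is strictly decreasing, $\Phi(1-\Phi)/\phi$ is bounded, and $C_{\rho\rho}$ is bounded. Both parts follow.

*Archimedean families, part (i).* For a generator $\varphi$, put $\chi=(\partial_\rho\varphi)\circ\varphi^{-1}$, $y=\varphi(r)$ and $z=\varphi(s)$. Implicit differentiation gives

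$$
C_\rho/C_1=\{\chi(y+z)-\chi(y)-\chi(z)\}/|\varphi'(r)| .
$$

Since $\chi(0)=0$, it suffices that $\chi$ be strictly convex.

- For Clayton ($\rho>0$), $\chi(y)=(1+y)\log(1+y)/\rho$.
- For Gumbel ($\rho>1$), $\chi(y)=y\log(y)/\rho$.
- For Frank with $\rho\ne0$, $\chi'(\varphi(t))=\rho^{-1}-t/(1-e^{-\rho t})$, which is strictly decreasing in $t$. At $\rho=0$, $C_\rho/C_1=r(1-r)(1-s)/2$.

*Archimedean families, part (ii).* The Frank copula is smooth on the closed square. For Clayton, $sC_{22}=-(1+\rho)C_2\{1-(C/s)^\rho\}$. For Gumbel, with $y=\log s/\log C\in(0,1)$,

$$
sC_{22}=-C_2\{1-y^{\rho-1}+(\rho-1)(1-y^\rho)/|\log s|\}.
$$

Both give the required bound, since $1-s\le\min(1,|\log s|)$. For $r\le s$, these two copulas equal

$$
r\{1+(r/s)^\rho-r^\rho\}^{-1/\rho}\qquad\text{and}\qquad \exp\big[-|\log r|\{1+(\log s/\log r)^\rho\}^{1/\rho}\big].
$$

Their first two $\rho$-derivatives are bounded, because $y^\rho|\log y|^j$ is bounded on $(0,1]$ and $y^je^{-y}$ is bounded on $[0,\infty)$.

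## Appendix B: Proofs of Results in Section 4

### B.1 Proof of Theorem 4.1(i)

**The fitted probabilities.** Put $\mathcal E(\theta)=\|\mathbf 1_{B_{\log n}}(p_\theta-p_0)\|^2$. Rounding the quantiles of $F_0$ and $G_0$ gives elements of $\mathcal M_n$ that are within $K/k$ of them on $[-n+1,n-1]$. The map $\pi$ is Lipschitz. Hence some candidate in Step 1 has $\mathcal E(\theta)\le Kn^{-2/3}$.

The logarithm of the number of candidates is $O(n^{1/3}\log n)$. The excess squared loss of a candidate is bounded. It has mean $\mathcal E(\theta)$ and variance at most $K\mathcal E(\theta)$. By Bernstein's inequality and a union bound, with probability tending to one, every empirical excess loss is within $\mathcal E(\theta)/2+Kn^{1/3}(\log n)/n_0$ of its mean. So $\mathcal E(\check\theta)\lessapprox n^{-2/3}$. Lemma A.3 gives $|\check\psi-\psi_0|\lessapprox n^{-1/3}$ and uniform consistency of $\check F$ and $\check G$.

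**The trimming level.** The events in (T2), over all $\psi$, $I$ and $L$, form a Vapnik–Chervonenkis class. Their frequencies are therefore uniformly within $O_p(n_0^{-1/2})=o_p(n^{-1/3}/\log n)$ of their probabilities. By Assumption 2, each fixed large $L$ satisfies (T1) and (T2) with probability tending to one. So $\hat L\to\infty$. Moreover, with probability tending to one, each event in (T2) at $L=\hat L$ has probability at least $n^{-1/3}/(2\log n)$.

**The marginals.** Fix such a pilot sample and write $L=\hat L$. Consider the event $\mathcal B=\{|R|\le L,\ |T_{\check\psi}|\le2NL\}$, which is contained in $B_{\log n}$. On $\mathcal B$, both $\check r=\check F(T_{\check\psi})$ and $\check s=\check G(V_{\check\psi})$ lie in $[2\epsilon_n,1-2\epsilon_n]$, by (T1).

The function $H(r)=r-C(r,\check s;\check\rho)$ is increasing, with slope at least $1/\log n$ on $[\epsilon_n,1-\epsilon_n]$. Hence

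$$
|H(r)-H(\check r)|\ge|r-\check r|/\log^2n\quad\text{for all }r\in[0,1].
$$

We also have $|\check s-G_0(V_0)|\le2|p_{\check\theta}-p_0|$. Comparing the $(1,0)$ cells gives

$$
|\check r-F_0(T_0)|\lessapprox|p_{\check\theta}-p_0|+|\check\psi-\psi_0| .
$$

Put $\mathcal D=\check F-F_0$. Since $F_0$ is Lipschitz, $E[\mathbf 1_{\mathcal B}\mathcal D(T_{\check\psi})^2]\lessapprox n^{-2/3}$.

Divide $[-2NL,2NL]$ into consecutive intervals of length $n^{-1/3}$, discarding any remainder. In the $j$th interval, choose $t_j$ at which $\mathcal D^2$ is at most its conditional mean on that interval given $\mathcal B$. The lower bound on the probabilities gives $n^{-1/3}\sum_j\mathcal D(t_j)^2\lessapprox n^{-2/3}$. For $t$ in the $j$th interval, monotonicity of $\check F$ gives

$$
\mathcal D(t_{j-1})-Kn^{-1/3}\le\mathcal D(t)\le\mathcal D(t_{j+1})+Kn^{-1/3}.
$$

Thus $\int_{-NL-1}^{NL+1}\mathcal D^2\lessapprox n^{-2/3}$.

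Finally, suppose $|\mathcal D(t)|=y$ at some $t\in I_n$. By monotonicity of $\check F$ and Lipschitz continuity of $F_0$, we have $|\mathcal D|\ge y/2$ on an adjacent interval of length $y/K$. Hence $y^3\lessapprox n^{-2/3}$. The argument for $\check G$ is the same, starting from the bound on $|\check s-G_0(V_0)|$. ∎

### B.2 The Scoring Step

From now on we condition on the pilot sample. It suffices to treat an arbitrary deterministic sequence of pilots that satisfies the bounds in Theorem 4.1(i) and has $\hat L\to\infty$. The set $\mathcal G_n$ is then deterministic. It has at most $n^d$ elements for large $n$, and it contains every grid point within $O(n^{-1/2})$ of $\psi_0$.

Let $\phi^b$ denote the function obtained by averaging $\phi$ over cells. For a direction $\bar v$, put $\bar v^b=(\bar a,\bar u^b,\bar w^b)$. Define

$$
v_\psi=\big(\psi_0-\psi,\ (F_0^b-\check F)\mathbf 1_{I_n},\ (G_0^b-\check G)\mathbf 1_{I_n}\big)\in\mathbb V_n,
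$$

$$
\mathcal R_\psi=E[e_\psi\mid S]-\hat A_\psi v_\psi,\qquad \gamma_\psi=|\psi-\psi_0|+n^{-1/2},\qquad Q_\psi(v)=\|\hat A_\psi v\|^2+\lambda|v|_2^2 .
$$

**Lemma B.1.** *The following hold uniformly over $\psi\in\mathcal G_n$.*

*(a) $p_0/\check p_\psi\to1$ uniformly on $B_{\hat L}$, and $\|\hat A_\psi\bar v^b-A\bar v\|\to0$ for each $\bar v\in\mathbb V_0$.*

*(b) For each bounded $I$ and all large $n$, $|a|+\|u\|_I+\|w\|_I\le K_I\|\hat A_\psi v\|$ for all $v$.*

*(c) $\sup_{v\in\mathbb V_n\setminus\{0\}}|\hat Q_\psi(v)/Q_\psi(v)-1|=o_p(1)$.*

*(d) $\{(P_n|\mathcal R_\psi|^2)^{1/2}+\lambda^{1/2}|v_\psi|_2\}/\gamma_\psi=o_p(1)$.*

*Proof.* For the deterministic claims, we argue along an arbitrary sequence $\psi\in\mathcal G_n$.

(a) On $B_{\hat L}$, all indices lie in $[-(N-1)\hat L,(N-1)\hat L]$. There $|m_{\theta_\psi}-m_0|\lessapprox n^{-2/9}$ and $\check p_\psi\ge1/\log n$. This proves the first claim.

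On the same interval,

$$
\big|\check f(t)-\{F_0(t+\eta)-F_0(t)\}/\eta\big|\lessapprox n^{-1/9}.
$$

So $\check f\to f_0$ in $L^2$ on bounded intervals. Since $\sqrt{F_0(1-F_0)}$ is Lipschitz, Assumption 4 and (T1) also give $\check f\le K\sqrt{\check F(1-\check F)}$ there. The same statements hold for $\check g$.

By Lemma A.1, $|\hat A_\psi\bar v^b|\le K(1+|R|)$, with $K$ depending on $\bar v$. Continuity of translation gives $\hat A_\psi\bar v^b\to A\bar v$ in probability. Dominated convergence proves the second claim.

(b) We have just shown that $\hat A_\psi$ satisfies the hypotheses on $A_n$ in Lemma A.2. A failure of (b) would contradict that lemma after rescaling.

(c) A step function satisfies $\sup u^2\le b^{-1}\int u^2$. Hence, for $v\in\mathbb V_n$,

$$
|\hat A_\psi v|^2\lessapprox|v|_2^2/b\lessapprox n^{19/20}\lambda|v|_2^2 .\tag{B.1}
$$

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Consider independent positive semidefinite $q\times q$ matrices with norms at most $\varkappa$, whose sum has mean equal to the identity. For $y\in(0,1)$, the sum differs from the identity by more than $y$ in norm with probability at most $2q\exp\{-y^2/(3\varkappa)\}$.

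In a $Q_\psi$-orthonormal basis, $\hat Q_\psi$ is such a sum, with $q\lessapprox1/b$ and $\varkappa\lessapprox n^{-1/20}$. A union bound over $\mathcal G_n$ proves (c).

(d) Put $p^\circ=p_{(\psi,F_0,G_0)}$. On $B_{\hat L}$, split $\mathcal R_\psi$ into

$$
\mathcal R^{(1)}=\frac{p_0-p^\circ}{\sqrt{\check p_\psi}}-\hat A_\psi(\psi_0-\psi,0,0),\qquad \mathcal R^{(2)}=\frac{p^\circ-\check p_\psi}{\sqrt{\check p_\psi}}-\hat A_\psi(0,F_0^b-\check F,G_0^b-\check G).
$$

The ratios among $p_0$, $p^\circ$ and $\check p_\psi$ tend to one uniformly. So (A.1) gives $|\mathcal R^{(1)}|\le K(1+|R|)|\psi-\psi_0|$. The map $\psi\mapsto p_{(\psi,F_0,G_0)}$ is almost surely differentiable at $\psi_0$, because $F_0$ and $G_0$ are differentiable almost everywhere. Dominated convergence and (a) give $\|\mathcal R^{(1)}\|=o(|\psi-\psi_0|)$.

Taylor's theorem and the choice of $\epsilon_n$ give $|\mathcal R^{(2)}|\lessapprox b+|m_{(\psi,F_0,G_0)}-m_{\theta_\psi}|^2$. The indices have bounded densities. Multiplying the two rates in Theorem 4.1(i), we obtain

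$$
\|\mathcal R^{(2)}\|\lessapprox n^{-11/20}+n^{-2/9}n^{-1/3},
$$

which is $o(n^{-1/2})$. Thus $\|\mathcal R_\psi\|/\gamma_\psi\to0$.

These bounds also give $|\mathcal R_\psi|^2/\gamma_\psi^2\lessapprox n^{1/9}$ pointwise. Hoeffding's inequality and a union bound therefore transfer the conclusion from $P$ to $P_n$. Lastly, $\lambda^{1/2}|v_\psi|_2\lessapprox n^{-1/5}|\psi-\psi_0|+n^{-8/15}$, which is $o(\gamma_\psi)$. ∎

Let $\ell$ be a linear functional on $\mathbb V_n$ that depends only on the pilot sample and the covariates. Let $z$ be its representer at $\psi$. The normal equations give $\ell(\hat v_\psi)=P_n(\hat A_\psi z)'e_\psi$, while $\ell(v_\psi)=\hat Q_\psi(z,v_\psi)$. Subtract, and use the Cauchy–Schwarz inequality with Lemma B.1(d). Uniformly in $\psi$ and $\ell$,

$$
\ell(\hat v_\psi-v_\psi)=W_\psi(z)+o_p(1)\,\gamma_\psi\,\hat Q_\psi(z)^{1/2},\qquad W_\psi(z)=P_n\,(\hat A_\psi z)'\,\frac{U-p_0}{\sqrt{\check p_\psi}} .\tag{B.2}
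$$

Given the covariates, $\sqrt nW_\psi(z)$ is a sum of independent centered terms, and

$$
\text{its variance is }(1+o(1))P_n|\hat A_\psi z|^2,\qquad\text{each term is bounded by }o(1)\hat Q_\psi(z)^{1/2}.\tag{B.3}
$$

The first statement follows from Lemma B.1(a) and $\sqrt{\check p_\psi}{}'\hat A_\psi z=0$. The second follows from (B.1).

### B.3 Proof of Theorem 4.1(ii)

Take $\ell$ to be a coordinate of $a$. By Lemma B.1(b) and (c), $\hat Q_\psi(z)=\ell(z)\le K\hat Q_\psi(z)^{1/2}$ for all $\psi$, with probability tending to one. So $\hat Q_\psi(z)$ is bounded on this event, which depends only on the covariates.

Let $W_\psi$ be the vector of noise terms in (B.2) for the $d$ coordinates. By (B.3) and Bernstein's inequality, the conditional probability that $\sqrt n|W_\psi|>y$ is at most $Ke^{-y/K}$. Summing over the grid, the inequalities

$$
|W_\psi|\le yn^{-1/2}+\tfrac14|\psi-\psi_0|,\qquad\psi\in\mathcal G_n,
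$$

hold simultaneously with conditional probability at least

$$
1-K\sum_{\psi}\exp\{-(y+\sqrt n|\psi-\psi_0|/4)/K\}\ \ge\ 1-K'e^{-y/K}.
$$

When they hold, (B.2) gives, apart from an event of vanishing probability,

$$
|\hat a_\psi-(\psi_0-\psi)|\le(y+1)n^{-1/2}+\tfrac12|\psi-\psi_0|\quad\text{for all }\psi\in\mathcal G_n .
$$

At the grid point nearest $\psi_0$, this makes $|\hat a_\psi|$ at most $K(y+1)n^{-1/2}$. At $\tilde\psi$, it gives $\tfrac12|\tilde\psi-\psi_0|\le|\hat a|+(y+1)n^{-1/2}$. Since $\tilde\psi$ minimizes $|\hat a_\psi|$ and $y$ is arbitrary, the claim follows. ∎

### B.4 Proofs of Theorems 4.2 and 4.4

Call a deterministic sequence $\psi_n\in\mathcal G_n$ *local* if $\psi_n-\psi_0=O(n^{-1/2})$. With arbitrarily high probability, $\tilde\psi$ is one of a bounded number of local grid points. Any statement of convergence in probability that holds along all local sequences therefore holds at $\tilde\psi$.

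**Lemma B.2.** *Let $\psi_n$ be local, and let $\ell_n(v)=c_n'a+\int_I\omega_{1n}u+\int_I\omega_{2n}w$ with $I$ bounded. Suppose the coefficients depend only on the pilot sample and the covariates. Suppose they converge in probability, in $\mathbb R^d\times L^2(I)^2$, to those of a fixed functional $\ell$ with Riesz representer $v^*\in\mathbb V$. Then the representer $z_n$ of $\ell_n$ satisfies $P_n|\hat A_{\psi_n}z_n-Av^*|^2=o_p(1)$, and*

$$
\ell_n(\hat v_{\psi_n}-v_{\psi_n})=P_n(Av^*)'e_0+o_p(n^{-1/2}).
$$

*Proof.* We drop the subscript $\psi_n$. By Lemma B.1(b) and (c), the representer of $\ell_n-\ell$ has $\hat Q$-norm $o_p(1)$. In view of (B.2) and (B.3), we may take $\ell_n=\ell$.

Let $z_n^\circ\in\mathbb V_n$ represent $\ell$ for the population inner product $Q$. By Lemma B.1(b), $Q(z_n^\circ)=\ell(z_n^\circ)$ is bounded. By Lemma A.2, every subsequence has a further subsequence along which $z_n^\circ$ converges weakly on bounded intervals to some $v$. Along it, $\hat Az_n^\circ\to Av$ weakly on each $B_L$. Since $\|\hat Az_n^\circ\|$ is bounded, $v\in\mathbb V$ and the convergence is weak in $L^2(P)$.

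For $\bar v\in\mathbb V_0$, Lemma B.1(a) and $\lambda|\bar v^b|_2^2\to0$ give

$$
E[(Av)'A\bar v]=\lim Q(z_n^\circ,\bar v^b)=\lim\ell(\bar v^b)=\ell(\bar v).
$$

By Theorem 2.1(iii), $v=v^*$. Consequently

$$
\|\hat Az_n^\circ\|^2\le Q(z_n^\circ)=\ell(z_n^\circ)\to\ell(v^*)=\|Av^*\|^2 .
$$

Together with weak convergence, this yields $\|\hat Az_n^\circ-Av^*\|\to0$ along the whole sequence. Markov's inequality gives $P_n|\hat Az_n^\circ-Av^*|^2=o_p(1)$.

Next, $\hat Q(z_n-z_n^\circ,\cdot)=(Q-\hat Q)(z_n^\circ,\cdot)$. Lemma B.1(c) therefore gives $\hat Q(z_n-z_n^\circ)=o_p(1)$. This proves the first claim.

Given the covariates, $\sqrt n\{W(z_n)-P_n(Av^*)'e_0\}$ is centered. Its variance is at most

$$
2P_n\big|\sqrt{p_0/\check p}\;\hat Az_n-Av^*\big|^2=o_p(1),
$$

where the product is componentwise. The second claim now follows from (B.2). ∎

*Proof of Theorem 4.2.* By Definition 4.1 and Theorem 4.1(i),

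$$
|\Gamma(\psi,\check F,\check G)-\Gamma(\psi,F_0,G_0)|\lessapprox n^{-1/3}
$$

uniformly for $\psi$ in a shrinking neighborhood of $\psi_0$. This bound and $|\check\psi-\psi_0|$ are both $o(\eta)$. So $\hat c\to c$.

Let $\psi_n$ be local, and let $\ell_n$ be $\hat\ell$ with $\psi_n$ in place of $\tilde\psi$. Since $\kappa>3/2$ and $b=o(n^{-1/2})$, Definition 4.1 gives

$$
\Gamma(\theta_0)-\Gamma(\theta_{\psi_n})=\ell_n(v_{\psi_n})+o(n^{-1/2}).
$$

Lemma B.2 now gives the linear expansion and the consistency of $\hat\sigma^2$. Adding the pilot observations to the average changes it by $o_p(n^{-1/2})$, because $n_0/n\to0$.

For $v\in\mathbb V_0$ and small $t$, the parameter $\theta_t=\theta_0+tv$ has marginals satisfying Assumption 4. The map $t\mapsto\sqrt{p_{\theta_t}}$ is almost surely differentiable at zero, with derivative $Av/2$. By Lemma A.1, its difference quotients are bounded by $K(1+|R|)$. The submodel is therefore differentiable in quadratic mean, with score $(Av)'e_0$. Definition 4.1 gives $\Gamma(\theta_t)=\Gamma(\theta_0)+t\ell(v)+o(t)$.

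The function $(Av^*)'e_0$ represents this derivative. By Theorem 2.1(iii), it lies in the closure of the linear space of these scores. It is thus the efficient influence function. An estimator that is asymptotically linear in the efficient influence function is regular and attains the convolution bound (van der Vaart, 1998, Theorem 25.20 and Lemma 25.23). ∎

*Proof of Theorem 4.4.* Let $q_\beta$ be the density of $T_\psi$ given $X\in\mathcal X$. It is bounded and has bounded support. It is continuous in $\beta$ as an element of $L^2$, by continuity of translation. Definition 4.1(ii) holds with $\omega_{1\theta}=q_\beta(\cdot-\delta)-q_\beta$, $\omega_{2\theta}=0$ and no remainder. Part (i) holds by dominated convergence.

For any deterministic $\psi_n\to\psi_0$, Lipschitz continuity of $F_0$ and Chebyshev's inequality give

$$
\Gamma_n(\psi_n,F_0)-\Gamma_n(\psi_0,F_0)=c'(\psi_n-\psi_0)+o_p(|\psi_n-\psi_0|).
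$$

Since $\sup_{I_n}|\check F-F_0|=o(\eta)$, it follows that $\hat c\to c$ in probability.

On step functions, $u\mapsto\Gamma_n(\psi_n,u)$ is integration against a difference of two histograms. Their integrated variance is $O(1/(nb))=o(1)$, so this difference converges to $\omega_{1\theta_0}$ in $L^2$, in probability. Lemma B.2 and $|F_0^b-F_0|\le Kb$ give

$$
\hat\tau=\Gamma_n(\theta_0)+P_n(Av^*)'e_0+o_p(n^{-1/2}).
$$

Linearizing the ratio $\Gamma_n(\theta_0)$ gives the stated influence function. Its second term is the gradient of $\tau$ with respect to the unknown covariate law. That term lies in the closure of the scores for this law, which are orthogonal to all $(Av)'e_0$. Efficiency follows as before. ∎

### B.5 Proof of Theorem 4.5

Let $\psi_n$ be local. Put $\omega=\omega_{\psi_n}$ and $\ell(v)=\int\omega u$. Let $z$ be the representer of $\ell$, and put $\hat\sigma^2=P_n|\hat Az|^2$. Since $\delta_0\neq0$ and $b/h\to0$, both $\int\omega^2$ and $\int(\omega^b)^2$ are of exact order $1/h$. The supports lie in a fixed bounded interval.

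**Variance.** The following statements hold with probability tending to one. By Lemma B.1(b),

$$
\hat Q(z)=\ell(z)\le Kh^{-1/2}\|\hat Az\| .\tag{B.4}
$$

With Lemma B.1(c), this gives $\hat Q(z)\le K/h$. For $v=(0,\omega^b,0)$, Lemmas A.1 and B.1(c) give $\hat Q(v)\le K/h$. Hence

$$
\hat Q(z)\ge\ell(v)^2/\hat Q(v)\ge1/(Kh).
$$

By (B.4), $\|\hat Az\|^2\ge1/(Kh)$. Lemma B.1(c) gives $\hat\sigma^2=\|\hat Az\|^2+o_p(\hat Q(z))$. So $\hat\sigma^2$ and $\hat Q(z)$ are both of exact order $1/h$.

**Expansion.** We have $\int\omega F_0^b=ATE(\theta_0;x)+O(h^\mu+n^{-1/2})$. By (B.2),

$$
\int\omega(\check F+\hat u_{\psi_n})-ATE(\theta_0;x)=W(z)+O(h^\mu)+o_p\big((nh)^{-1/2}\big).
$$

By (B.3) and Lindeberg's theorem, $\sqrt nW(z)/\hat\sigma$ is asymptotically standard normal. The bounds on the variance and the rate carry over to $\tilde\psi$. For the limit distribution, we must also account for the selection of $\tilde\psi$.

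**Selection of the grid point.** Let $v_j^*$ be the Riesz representer of the $j$th coordinate of $a$. Let $\Xi_n$ have coordinates $\sqrt nP_n(Av_j^*)'e_0$. By Lemma B.2,

$$
\sqrt n\,\hat a_{\psi_n}=\sqrt n(\psi_0-\psi_n)+\Xi_n+o_p(1)
$$

along local sequences. The limit of $\Xi_n$ is a nondegenerate normal law. So, with probability tending to one, $\tilde\psi$ is the grid point nearest to $\psi_0+\Xi_n/\sqrt n$.

For any $\bar v\in\mathbb V_0$, we have $\ell(\bar v^b)=O(1)$. The equation $\hat Q(z,\bar v^b)=\ell(\bar v^b)$ then gives

$$
P_n(\hat Az)'\hat A\bar v^b=O(1)+o\big(\hat Q(z)^{1/2}\big)=o_p(\hat\sigma).
$$

Approximating $v_j^*$ by $\bar v$ and using Lemma B.1(a), we obtain $P_n(\hat Az)'Av_j^*=o_p(\hat\sigma)$. The conditional covariance of $\sqrt nW(z)/\hat\sigma$ and $\Xi_n$ therefore vanishes. By the joint Lindeberg theorem, they are asymptotically independent.

Pass to a subsequence along which the fractional parts of $\sqrt n\psi_0$ converge. For each $j\in\mathbb Z^d$, consider the event that $\tilde\psi=n^{-1/2}(\lfloor\sqrt n\psi_0\rfloor+j)$. Up to vanishing probability, it is the event that $\Xi_n$ lies in a fixed unit cube. It is thus asymptotically independent of the studentized statistic at that grid point. Summing over a large finite set of $j$, and using Theorem 4.1(ii), proves the normal limit at $\tilde\psi$. ∎

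### B.6 Proof of Theorem 4.6

We use the usual two-point argument (Stone, 1980). Since $|F_h'-f_0|\le Kc_0h^{\mu-1}$, the function $F_h$ satisfies Assumption 4 when $c_0$ and $h$ are small. The other assumptions are unaffected.

By Lemma A.1, $|\sqrt{p_{\theta_n}}-\sqrt{p_0}|\le Kc_0h^\mu$. This difference vanishes unless $T_0$ or $T_0+\delta_0$ is within $h$ of $t_0$, an event of probability $O(h)$. The squared Hellinger distance between the two $n$-fold laws is therefore at most $Knc_0^2h^{2\mu+1}=Kc_0^2$. For small $c_0$, their total variation distance is at most $1/2$.

For large $n$, the two values of the conditional ATE differ by exactly $c_0h^\mu$. The events on which an estimator is within less than $c_0h^\mu/2$ of each value are disjoint. The two error probabilities thus sum to at least $1/2$. ∎
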